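# How well can redundancy reveal the size of a target class? Lower bounds and matching estimators for the URNS model

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised extraction system must infer how many correct extractions exist from a sample in which they are mixed with errors. The URNS model of Downey, Etzioni and Soderland treats the target set $C$ and the error set $E$ as Zipf distributions with exponents $z_C$ and $z_E$. How accurately can $|C|$ be learned in this model?

We answer this question for a single urn with $1<z_E<z_C$ and a large error set. We prove a lower bound at every sample size. We also give an estimator that is told only ranges for the parameters, with disjoint ranges for the two exponents. It matches the bound up to constants whenever the bound lies between $1$ and a small multiple of $|C|/\log\log|C|$. For $z_E=1$ and $\log|E|=|C|^{o(1)}$, the results hold up to powers of $\log|E|$.

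The discrete and continuous versions of the model turn out to have different limits. When $z_C>2z_E$, polynomially many draws suffice in the discrete version. In the continuous version, for any sample size and a large enough error set, $|C|$ cannot be estimated within any constant factor, even with $|C|$ adaptively chosen hand labels.

*Keywords:* Information extraction; Unsupervised learning; Zipf's law; Lower bounds

## 1. Introduction

*Unsupervised Information Extraction* (UIE) collects instances of a class from text without labeled examples. Repetition is its main evidence of correctness. The meaning of a given number of repetitions, however, depends on the size of the class. Five occurrences may be convincing for a film and negligible for a country.

Downey, Etzioni and Soderland [6] capture this dependence in the URNS model. Their unsupervised algorithm learns two quantities, the size $|C|$ of the target set and its Zipf exponent. It uses them to assign probabilities and to forecast recall. They point out that learning $|C|$ is harder than classical capture–recapture, because errors confound the sample.

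Theorem 8 of [6] states that the parameters of the frequency curves can be estimated from unlabeled data once the urn holds enough labels. Its proof appeals to a consistency theorem for a fixed mixing density and gives no rate. This leaves a basic question open.

**Target size question:** Given $n$ unlabeled draws from a Zipfian urn, how accurately can any method estimate $|C|$?

### 1.1. The limits of redundancy

There are two Zipfian urns in [6]. In the *discrete* urn, frequencies lie at the integer points of a Zipf curve. In the *continuous* urn, which is used for the theory, each label takes an independent random position on the curve.

Write $N=|C|$, $s=z_C$ and $z=z_E$. For $1<z<s$ and a large error set, the error in estimating $N$ has the following order. Theorems 5 and 9 give the exact conditions; in particular, an entry larger than $N$ means that small relative error is impossible.

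| | $n\lesssim N^s$ | $n\gtrsim N^s$ |
|---|---|---|
| Discrete urn | $N^{2s}\,n^{-2+1/(2z)}$ | $N^{(s+s/z)/2}\,n^{-1/2}$ |
| Continuous urn | $N^{2s}\,n^{-2+1/(2z)}$ | $N^{s/(2z)}$ |

The table has three consequences.

- If $s<2z$, small relative error takes $\Theta(N^{2z(2s-1)/(4z-1)})$ draws in either urn.
- If $s\ge 2z$, it takes $N^{s+s/z-2}$ draws in the discrete urn, up to a factor $(\log\log N)^2$.
- In the continuous urn, draws beyond $N^s$ do not improve the order of the error.

For continuous urns with $s>2z$ we prove more. Classes of arbitrarily different sizes are indistinguishable, even with $o(N^{s/z-1})$ hand labels (Theorem 6). For extraction precision at least $1/2$, these examples satisfy all five assumptions ZC1–ZC5 of [6]. The learnability theorem of [6] therefore cannot be extended to give $|C|$ within a constant factor.

### 1.2. Paper outline

Section 2 defines the two urns and the error scale. Section 3 proves the lower bounds and constructs the estimator. Section 4 lists open problems, and Section 5 concludes.

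## 2. The URNS model

An urn $\theta$ has five parameters:

- $N$ and $L$, the numbers of target and error labels;
- $s$ and $z$, their Zipf exponents, with $1\le z<s$;
- $p\in(0,1)$, the extraction precision.

As in [6], given the frequencies $f_x$, the counts $k_x$ are independent Poisson variables with means $nf_x$. The sample size $n\ge1$ is known. Label strings carry no information, so the data reduce to the *fingerprint* $(F_1,F_2,\dots)$, where $F_k$ is the number of labels seen $k$ times.

### 2.1. The two Zipfian cases

In the **discrete case**, the target frequencies are $ai^{-s}$ for $1\le i\le N$, and the error frequencies are $bj^{-z}$ for $1\le j\le L$. Put $\bar N=N$ and $\bar L=L$.

In the **continuous case**, each target has frequency $ax^{-s}$ with $x$ uniform on $[1,N+1]$. Each error has frequency $bx^{-z}$ with $x$ uniform on $[1,L+1]$. All these choices are independent. Put $\bar N=N+1$ and $\bar L=L+1$.

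In both cases, $a$ and $b$ make the expected total frequencies of the two classes equal to $p$ and $1-p$.

We call $\tau=1/f$ the *period* of a label. Set
$$\alpha=1/s,\qquad \beta=1/z,\qquad T=\bar N^s/a,\qquad U=\bar L^z/b,\qquad M=(bT)^\beta .$$
Thus $T$ and $U$ are the largest possible periods of a target and of an error. When $U\ge T$, about $M$ errors are at least as frequent as the rarest target. The expected number of labels with period at most $\tau$ lies between $R(\tau)-2$ and $R(\tau)$, where
$$R(\tau)=\big(a\min(\tau,T)\big)^\alpha+\big(b\min(\tau,U)\big)^\beta. \tag{1}$$

Let $\Lambda=1$ if $z>1$, and $\Lambda=\log^2L$ if $z=1$, where we assume $L\ge3$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $s,z,p$ (or on their stated ranges) and on the failure probability. We have
$$a\asymp1,\qquad \Lambda^{-1/2}\lesssim b\lesssim1,\qquad 1\le T\asymp N^s. \tag{2}$$
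Primes denote the corresponding quantities for a second urn $\theta'$.

### 2.2. The error scale

**Definition 1.** The *error scale* is
$$\rho=\begin{cases} n^{\beta/2}(T/n)^2 & n\le T,\\ T^{\beta/2}(T/n)^{1/2} & n>T,\ \text{discrete case},\\ T^{\beta/2} & n>T,\ \text{continuous case}.\end{cases}$$

The following informal picture explains the formula. For $T<\tau<U$, Eq. (1) reads $R(\tau)=\bar N+(b\tau)^\beta$. The size of the target set is thus the amount by which it displaces the ranks of rare errors. In the continuous case, those ranks fluctuate by about $\sqrt M$ however many draws we take. In the discrete case, the only fluctuation is sampling noise, which shrinks with $n$.

When $n<T$, an extra rare target mostly produces singletons, and rare errors can imitate these. What remains is its chance, about $(T/n)^{-2}$, of appearing twice.

The lower bounds use the premise of [6] that the error set is very large.

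**Definition 2.** A *large-urn sequence* has fixed $s,z,p$, has $N\to\infty$ with arbitrary $n=n(N)\ge1$, and satisfies $L/(nN^s)\to\infty$. If $z=1$, we also require $\log L=N^{o(1)}$.

Along such a sequence, $b=N^{-o(1)}$, $M=N^{s/z-o(1)}$ and $U/(nT)\to\infty$.

### 2.3. Related work

Wu and Yang [14] determine the sample complexity of support size estimation when every observed label is genuine. Chien, Milenkovic and Nedich [3] allow sampling artifacts and errors. Chiu and Chao [4] and Willis [13] estimate species richness when the singleton count is unreliable. In URNS, errors occur at high counts as well as low ones, and their law must be learned from the same sample. We know of no earlier rates for the target size in this setting.

Corral, Serra and Ferrer-i-Cancho [5] stress that the rank form and the distributional form of Zipf's law behave differently in fitting. For the two forms in [6], our results show a difference in what is learnable at all.

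## 3. Target set size: Theoretical results

We address three questions.

1. How many targets can be added to an urn without detection?
2. When unlabeled data fail, does a moderate number of hand labels help?
3. Can the lower bound be attained when all five parameters are unknown?

### 3.1. Comparing urns

Write $d$ for total variation distance. We use three standard facts.

- $d(\mathrm{Bin}(r,\pi),\mathrm{Poi}(r\pi))\le\pi$ [2].
- Poisson processes with finite intensities $g,g'$ have Hellinger affinity $e^{-H/2}$. Hence
$$d^2\le H,\qquad\text{where } H=\int(\sqrt g-\sqrt{g'})^2. \tag{3}$$
This includes vectors of independent Poisson counts.
- Mecke's formula [10]: for a Poisson process $\Pi$ of intensity $g$ and a function $G\ge0$, the expected sum of $G(x_1,\dots,x_J;\Pi)$ over ordered tuples of distinct points of $\Pi$ equals $\int \mathbf E\,G(x_1,\dots,x_J;\Pi\cup\{x_1,\dots,x_J\})\prod_i g(x_i)\,dx_i$.

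**Lemma 3.** *To a Poisson process of finite intensity $g$, add $J$ independent points with probability density $\phi g$. Put $I=\int\phi^2g$. An observer sees all the points and may ask adaptively, for $q$ of them, whether they were added. The distance between the observer's views with and without the addition is at most*
$$\tfrac12\big(e^{J^2I}-1\big)^{1/2}+Jq\sup\phi .$$

**Proof.** By Mecke's formula, the likelihood ratio of the point configuration is $Z_J=\sum\prod_{i\le J}\phi(x_i)$, summed over ordered tuples of distinct points. Grouping pairs of tuples by their number $j$ of shared points gives
$$\mathbf EZ_J^2=\sum_j\binom Jj^2j!\,I^j\le e^{J^2I}.$$
Cauchy–Schwarz gives the first term.

Fix the observer's randomness. For a configuration $\xi$, let $Q(\xi)$ be the set of points queried when every answer is "no". The actual run differs from this one only if an added point lies in $Q(\xi)$. By Mecke's formula, the probability of that event is the expected contribution to $Z_J$ of the tuples meeting $Q(\Pi)$. This is at most $Jq\sup\phi\cdot\mathbf EZ_{J-1}=Jq\sup\phi$. □

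The *Poisson version* of a continuous urn has $\mathrm{Poi}(N)$ targets and $\mathrm{Poi}(L)$ errors. Its periods form a Poisson process of intensity $g_C+g_E$, where
$$g_C(\tau)=\alpha a^\alpha\tau^{\alpha-1}\ \text{ on }[1/a,T],\qquad g_E(\tau)=\beta b^\beta\tau^{\beta-1}\ \text{ on }[1/b,U].$$

**Lemma 4.** *Consider continuous urns, not necessarily normalized, with $N\to\infty$, with $z$ fixed, and with $s$ converging to a limit above $z$. Suppose $a\asymp1$, $N^{-o(1)}\le b\lesssim1$ and $U/(n+T)\to\infty$.*

*(i) Making the number of errors Poisson changes the joint law of the counts and classes of the extracted labels by $o(1)$.*

*(ii) The fingerprint is within distance $o(1)$ of that of the Poisson version.*

**Proof.** For any fixed $K$, a given error is extracted with probability at most $P(\tau\le Kn)+1/K=o(1)+1/K$. This probability therefore tends to zero, and the binomial–Poisson bound gives (i).

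Now let the errors be Poisson, and add one target. Its period is below $1/b$ with probability at most $(a/b)^\alpha/N=N^{-1+o(1)}$. Otherwise Lemma 3 applies with $J=1$, $q=0$ and
$$I\lesssim N^{-2}b^{-\beta}\int_{1/b}^T\tau^{2\alpha-\beta-1}d\tau\le N^{o(1)}\big(N^{-2}+M^{-1}\big)=o(1/N).$$
So adding one target changes the law by $o(N^{-1/2})$. Superposing further independent targets cannot increase this distance. Since $\mathbf E|\mathrm{Poi}(N)-N|\le\sqrt N$, the triangle inequality gives (ii). □

### 3.2. A lower bound at every sample size

**Theorem 5.** *In either case, consider a large-urn sequence and fix $\delta>0$. There is $c>0$ such that, for all large $N$, some urn $\theta'$ has*
$$N'=N+D,\qquad D=\lfloor c\min(N,\rho)/\Lambda\rfloor,$$
*and its fingerprint is within distance $\delta$ of that of $\theta$. It satisfies $z'=z$, $s'=s+o(1)$, $p'=p+o(1)$, $L'\le L$ and $U'\ge2T'$. If $n>T$, then $p'=p$ and $L'=L$.*

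Consequently, every estimator errs by at least $D/2$ with probability at least $(1-\delta)/2$ on one of the two urns. For $n>T$ this holds even if $p$, $z_E$ and $|E|$ are supplied, as they are to the algorithm of [6].

**Proof.** Assume $D\ge1$ and $c\le1$. Implied constants below do not depend on $c$. In each case we show that the distance is $O(\sqrt c)+o(1)$.

**Case 1: $n\le T$, either urn.** We exchange rare errors for targets of the same total frequency. Put $\lambda=n/T$ and $V=R(n)$. By (1) and (2),
$$V\gtrsim1,\qquad D\lambda\le cN\lambda^\alpha\le cV,\qquad D\lambda^2\lesssim c\sqrt V. \tag{4}$$

Keep $a,b,s,z$ fixed, and extend the target curve by $D$ labels. This adds mass $w_+\le D/T$. Shorten the error curve by the fewest labels that remove mass $w_-\ge w_+$. Call the result $\theta^\circ$, with largest error period $U^\circ$.

For each fixed $K$, the errors with periods in $[KT,2KT]$ have mass of order $M/T$. Since $D=o(M)$, the removal is possible and $U^\circ/T\to\infty$. By minimality, $0\le w_--w_+\le1/U^\circ$.

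Let $\theta'$ be $\theta^\circ$ rescaled to total mass one. The rescaling adds at most $n/U^\circ=o(1)$ expected draws. It therefore suffices to compare $\theta$ with $\theta^\circ$. In the continuous case, pass to their Poisson versions by Lemma 4.

The two fingerprints are $F+F^-$ and $F+F^+$. Here $F$, $F^-$ and $F^+$ are independent, and come from the common, removed and added labels. Let $\mathbf e_k$ be the $k$th unit vector. We claim that
$$d(F,F+\mathbf e_k)\lesssim\sqrt{k!/V}. \tag{5}$$

This is trivial for bounded $V$. Otherwise, the expected number $r$ of common labels with period in $(n/2,n]$ satisfies $r\ge(1-2^{-\alpha})V-2\gtrsim V$. Each such label takes each of the counts $0$ and $k$ with probability at least $\pi_k=e^{-2}/k!$.

In the Poisson version, $F_k$ is independent of the other coordinates and has mean at least $r\pi_k$. Shifting it by one changes its law by its largest atom, which is $O((r\pi_k)^{-1/2})$.

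In the discrete case, generate each of these $r$ counts by using, with probability $2\pi_k$, a fair coin to choose between $0$ and $k$. Condition on everything except the outcomes of the $B\sim\mathrm{Bin}(r,2\pi_k)$ coins. The shift then costs $O((B+1)^{-1/2})$. Since $\mathbf E(B+1)^{-1}\le(2r\pi_k)^{-1}$, claim (5) follows.

Every added or removed label has mean count at most $\lambda$, and $nw_\pm\le2D\lambda$. Hence
$$|\mathbf EF_1^\pm-nw_\pm|\le2D\lambda^2,\qquad \operatorname{Var}F_1^\pm\le2D\lambda,\qquad \mathbf EF_k^\pm\le\frac{2D\lambda^2}{k!}\quad(k\ge2).$$
Also $n(w_--w_+)=o(1)$. The triangle inequality, (4) and (5) give
$$d(F+F^+,F+F^-)\lesssim\sum_k\mathbf E|F_k^+-F_k^-|\sqrt{\frac{k!}V}\lesssim\frac{D\lambda^2+\sqrt{D\lambda}+o(1)}{\sqrt V}\lesssim\sqrt c+o(1).$$

**Case 2: $n>T$, discrete urn.** Change $N$ to $N+D$ and keep the other four parameters. Then $a'/a=1-O(D/T)$ and $a'\le a$. The fingerprint ignores the identities of labels, so we may match labels in any way before applying (3).

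Match the first $N$ targets with each other. Their contribution to $H$ is $O(nD^2/T^2)$.

Let $e_j=bj^{-z}$ for $j\le L$, and $e_j=0$ for $j>L$. Merge the $D$ new target frequencies into this list in decreasing order, obtaining $(e'_j)$. The new frequencies are below $1/T$. Thus $e'_j=e_j$ for $j\le M$, and $e_j\le e'_j\le e_{j-D}$ for $j>M$.

Match $e_j$ with $e'_j$. Since $D\le M/2$ for large $N$, the contribution to $H$ is at most
$$n\sum_{j>M}\big(\sqrt{e_{j-D}}-\sqrt{e_j}\big)^2\lesssim nD^2b\sum_{j>M}j^{-z-2}+\frac{nD}U\lesssim\frac{nD^2}{TM}+o(1).$$
As $M\lesssim T$, the total is $H\lesssim nD^2/(TM)+o(1)\lesssim c^2+o(1)$.

**Case 3: $n>T$, continuous urn, $s\ge2z$.** Again change only $N$, and pass to the Poisson versions. We have $a'/a=1-O(D/T)$ and $T'/T=1+O(D/N)$.

The interval $[1/a,1/a']$ contributes $O(D/T)=o(1)$ to $H$. The common target range contributes $O(ND^2/T^2)=o(1)$, since $s\ge2$. The new range contributes at most
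$$\int_T^{T'}\frac{(g'_C)^2}{g_E}\lesssim\frac{N^2}M\cdot\frac DN\lesssim c,$$
because $M\gtrsim N^2/\Lambda$.

**Case 4: $n>T$, continuous urn, $s<2z$.** Keep $p,L,z$, and adjust $s$ so that the largest target period does not move. Here $D\lesssim c\sqrt M$, so $\eta=D/N$ tends to zero polynomially in $N$. Write
$$T=\frac1p\int_1^{N+1}\Big(\frac{N+1}x\Big)^s dx.$$
Replacing $N$ by $N+D$ raises $\log T$ by $O(\eta)$. Near the given exponent, $\partial_s\log T=\log N+O(1)$. Hence some $s'=s-O(\eta/\log N)$ gives $T'=T$.

For this choice $a'/a=1+O(\eta)$, and $g'_C/g_C=1+O(\eta)$ on the common range. The interval between $1/a$ and $1/a'$ has intensity mass $O(\eta)$. For the Poisson versions, splitting the common range at $1/b$ gives
$$H\lesssim\eta+\eta^2(a/b)^\alpha+\eta^2\int_{1/b}^T\frac{g_C^2}{g_E}\lesssim o(1)+\frac{\eta^2N^2}M\lesssim o(1)+c^2.$$
The bound on the integral uses $2\alpha>\beta$. □

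### 3.3. The continuous case with hand labels

When $s>2z$, the failure in the continuous case is much larger than the error of order $N$ given by Theorem 5.

**Theorem 6.** *Consider a continuous large-urn sequence with $s>2z$. Let $\theta'$ have the same $s,z,p,L$ and any $N'\ge N$ such that $L/(nN'^s)\to\infty$. A learner sees the counts and may adaptively obtain the true class of*
$$q=o\big(N^{s/z-1}/\Lambda\big)$$
*extracted labels. The distance between its views under $\theta$ and $\theta'$ tends to zero.*

In particular, $q=N$ is allowed, and $N'$ can be any fixed power of $N$.

**Proof.** We show that both urns are close to one reference model. By Lemma 4(i), we may make the errors Poisson. Let $\tau_*=\omega T$, where $\omega\to0$ slowly enough that $\tau_*\ge1/b$ and
$$\omega^{2\alpha-\beta}N^2/M\to0,\qquad q\,\omega^{\alpha-\beta}N/M\to0.$$
This is possible because $N^2/M\to0$ and $qN/M\to0$.

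Call a target *frequent* if its period is at most $\tau_*$. Reveal all exact periods and all frequent targets to the learner. This can only increase the distance.

Let $\theta''$ be either urn. A given target is frequent with probability $\pi\lesssim\omega^\alpha$. Conditional on the frequent targets, the remaining $J\le N''$ targets are independent with density $\phi g_E$ on $(\tau_*,T'']$, where
$$J\phi(\tau)\le\frac{g''_C(\tau)}{(1-\pi)g_E(\tau)}\lesssim b^{-\beta}\tau^{\alpha-\beta}.$$
Since $2\alpha<\beta$, we have, uniformly in $N''$,
$$J^2I\lesssim b^{-\beta}\int_{\tau_*}^\infty\tau^{2\alpha-\beta-1}d\tau\lesssim\omega^{2\alpha-\beta}\frac{N^2}M,\qquad J\sup\phi\lesssim\omega^{\alpha-\beta}\frac NM.$$
By Lemma 3, deleting all these $J$ targets changes the learner's view by $o(1)$.

Making the number of frequent targets Poisson costs at most $\pi=o(1)$. Finally, $a''/a=1+O(N^{1-s})$. Replacing the intensity $g''_C$ by $g_C$ on $(0,\tau_*]$ therefore costs at most
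$$\int_0^{\tau_*}|g''_C-g_C|\lesssim N^{2-s}=o(1).$$
The resulting model does not depend on $N''$. □

For $p\ge1/2$ and large $N$, both urns satisfy ZC1–ZC5 of [6]:

- They are Zipfian with fixed precision (ZC1, ZC5).
- The error curve extends below the target curve, since $U/T'\to\infty$ (ZC3).
- We have $a\ge p(s-1)$ and $b\to(1-p)(z-1)$, so the target curve starts a fixed factor above the error curve (ZC4).
- The ratio $g_C/g_E$ is nondecreasing in frequency. The Poisson family has monotone likelihood ratio, so confidence increases with the count (ZC2).

The theorem also limits the probabilities that an extraction system can report. True posterior probabilities, summed over the extracted labels, give the expected number of correct extractions.

**Corollary 7.** *In Theorem 6, let $N'/N\to\infty$ and $n\ge T'$, and fix $K\ge1$. Suppose the learner assigns a probability of correctness to each extracted label. On one of the two urns, with probability at least $1/2-o(1)$, the sum of these probabilities is not within a factor $K$ of the number of correct extracted labels.*

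**Proof.** That number is at most $N$ under $\theta$. Under $\theta'$, each target is extracted independently with probability at least $1-1/e$, so the number exceeds $N'/2$ with probability $1-o(1)$. For large $N$, no value lies within a factor $K$ of both. Apply Theorem 6. □

### 3.4. Attaining the bound with unknown parameters

Fix ranges $1\le z_0\le z_1<s_0\le s_1$ and a number $p_0>0$. Call an urn *admissible* if
$$z\in[z_0,z_1],\qquad s\in[s_0,s_1],\qquad p\in[p_0,1-p_0],\qquad U\ge2T.$$
The last two conditions are quantitative forms of ZC5 and ZC3.

In this section, $\Lambda=1$ if $z_0>1$. If $z_0=1$, we also require $L\le L_{\max}$ for a known $L_{\max}\ge3$, and set $\Lambda=\log^2L_{\max}$. No large-urn assumption is needed.

The estimator fits the curve
$$\Psi_\theta(t)=\int_0^\infty(1-e^{-t/\tau})\,dR(\tau),$$
which approximates the expected number of distinct labels in $t$ draws. The main step is to show that $m=25$ points of this curve determine $N$ stably against every admissible competitor.

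**Lemma 8.** *There is $c_0>0$ with the following property. Let $\theta,\theta'$ be admissible, let $1/m\le t\le T$, and suppose that*
$$\max_{1\le k\le m}|\Psi_\theta(kt)-\Psi_{\theta'}(kt)|\le\epsilon,\qquad 0<\Lambda\epsilon(T/t)^2\le c_0N.$$
*Then $T/2\le T'\le2T$ and $|N-N'|\lesssim\Lambda\epsilon(T/t)^2$.*

**Proof.** Measure periods in units of $t$. Then $t=1\le T$ and
$$R(\tau)=A\min(\tau,T)^\alpha+B\min(\tau,U)^\beta,\qquad AT^\alpha=\bar N,$$
and similarly for $R'$. Put $h=R-R'$. Implied constants do not depend on $c_0$.

**Step 1: $h$ is small on an interval.** The points $T,T',U,U'$ cut $(0,\infty)$ into at most five intervals. On each, $h$ is a combination of powers with exponents among $0,\alpha,\alpha',\beta,\beta'$. By Descartes' rule, on each interval $h$ either vanishes identically or has at most four zeros. So $h$ changes sign at most 24 times.

Put $u=e^{-1/\tau}$. There is a monic polynomial $P(u)$ of degree at most 24, with all roots in $[0,1]$, such that $hP$ has constant sign. Integration by parts gives
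$$\Psi_\theta(k)-\Psi_{\theta'}(k)=k\int_0^1h\,u^{k-1}du.$$
The coefficients of $P$ are bounded, so
$$\int_0^1|h||P|\,du\lesssim\epsilon. \tag{6}$$

Among $[\frac18,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,1]$, choose an interval $W$ whose interior contains neither $T'$ nor $U'$. On $W$, as a function of $x=\log\tau$, $h$ solves the fifth-order constant-coefficient equation with characteristic roots $0,\alpha,\alpha',\beta,\beta'$.

Let $x_0$ correspond to the midpoint of $W$. Consider all equations of this kind with roots in $[0,1]$, all solutions whose derivatives of orders $0,\dots,4$ at $x_0$ form a unit vector, and all polynomials $P$ as above. On this compact family, $\int_W|h||P|\,du$ is continuous and positive, so it is bounded below.

By (6) and homogeneity, the five derivatives of our $h$ at $x_0$ are $O(\epsilon)$. Therefore
$$|Q(d/dx)h(x_0)|\lesssim\epsilon \tag{7}$$
for every polynomial $Q$ of degree at most four with bounded coefficients.

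**Step 2: the two power laws agree.** The operator $Q(d/dx)$ multiplies $\tau^\gamma$ by $Q(\gamma)$. The range of $\alpha,\alpha'$ is separated from $0$ and from the range of $\beta,\beta'$.

Suppose $W$ lies above $T'$. Then the exponent $\alpha'$ is absent on $W$, and $Q(y)=y(y-\beta)(y-\beta')$ in (7) gives $A\lesssim\epsilon$. But $A\ge N/T^2\ge\epsilon/c_0$, which is a contradiction for small $c_0$.

So $W$ lies below $T'$. In particular $T'\ge1/4$, and on $W$
$$h=A\tau^\alpha-A'\tau^{\alpha'}+B\tau^\beta-B'\tau^{\beta'}.$$
Taking $Q(y)=(y-\beta)(y-\beta')(y-\alpha')$ gives $A|\alpha-\alpha'|\lesssim\epsilon$.

Taking $Q(y)=(y-\beta)(y-\beta')$ gives $|AG(\alpha)-A'G(\alpha')|\lesssim\epsilon$, where $G(y)=Q(y)e^{yx_0}$. On the range of $\alpha$, the function $G$ is Lipschitz and bounded away from zero. Hence $|A-A'|\lesssim\epsilon$. The same argument applies with the two classes exchanged, so
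$$|A-A'|+A|\alpha-\alpha'|+|B-B'|+B|\beta-\beta'|\lesssim\epsilon. \tag{8}$$

**Step 3: only the endpoints matter.** Define
$$\tilde R(\tau)=A\min(\tau,T')^\alpha+B\min(\tau,U')^\beta,\qquad v(\tau)=1-e^{-1/\tau}.$$
By (8) and the mean value theorem,
$$\int v\,|d\tilde R-dR'|\lesssim\epsilon\int_0^{U'}\min(1,\tau^{-1})\max\big(\tau^{1/s_1},\tau^{1/z_0}\big)(1+|\log\tau|)\frac{d\tau}\tau\lesssim\Lambda\epsilon.$$
When $z_0=1$, the last inequality uses $\log U'\lesssim\log L_{\max}$.

We have $v=1-u$ and $v^2=2(1-u)-(1-u^2)$. The hypothesis at $k=1,2$ therefore gives
$$\Big|\int v^j\,d(\tilde R-R)\Big|\lesssim\Lambda\epsilon\qquad(j=1,2). \tag{9}$$

**Step 4: the two endpoints cannot compensate for each other.** Write $d(\tilde R-R)=\pm\mu\pm\nu$. Here $\mu$ is the measure $A\,d(\tau^\alpha)$ between $T$ and $T'$, and $\nu$ is $B\,d(\tau^\beta)$ between $U$ and $U'$. We claim that
$$\int\tau^{-2}d\mu\lesssim\Lambda\epsilon. \tag{10}$$

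If the two signs agree, or either measure vanishes, this follows from (9) with $j=1$. Indeed, $v\gtrsim\tau^{-2}$ for $\tau\ge1/4$.

If the signs differ, put $T_*=\max(T,T')$. The urn with the larger target endpoint has the smaller error endpoint. By admissibility, $\nu$ is then supported on $\tau\ge2T_*$.

The function $\varphi=v\cdot(v-v(2T_*))$ is nonpositive on the support of $\nu$. On the support of $\mu$ it satisfies
$$\varphi(\tau)\ge v(\tau)\big(v(\tau)-v(2\tau)\big)\gtrsim\tau^{-2}.$$
Thus $\int\tau^{-2}d\mu\lesssim\int\varphi\,d(\mu-\nu)$, and (9) gives (10).

If $T'\notin[T/2,2T]$, the left side of (10) is at least a constant times $N/T^2$. This is impossible for small $c_0$. So $T'\in[T/2,2T]$, and (10) gives
$$|AT^\alpha-AT'^\alpha|\lesssim\Lambda\epsilon T^2.$$
Finally, (8) gives $|AT'^\alpha-A'T'^{\alpha'}|\lesssim\epsilon T(1+\log T)\lesssim\epsilon T^2$. Since $N-N'=AT^\alpha-A'T'^{\alpha'}$, the lemma follows. □

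**Theorem 9.** *Fix the admissible ranges and $\delta>0$. In either case there are constants $c,K>0$ and an estimator $\hat N$, using only these fixed quantities, $n$ and the fingerprint, with the following property. Let $\ell=1$ if $n\le T$, and $\ell=\log\log(N+20)$ otherwise. For every admissible urn with $\Lambda^{3/2}\ell(\rho+1)\le cN$,*
$$P\big(|\hat N-N|\le K\Lambda^{3/2}(\rho+1)\big)\ge1-\delta.$$

**Proof.** For $0<t\le n$, define
$$Y(t)=\sum_{x:\,k_x\ge1}\big(1-(1-t/n)^{k_x}\big).$$
The labels contribute independent terms in $[0,1]$. Given its frequency $f$, a label's term has mean $1-e^{-tf}$. By the statement preceding (1) and integration by parts,
$$\Psi_\theta(t)-2\le\mathbf EY(t)\le\Psi_\theta(t).$$
In both cases $\operatorname{Var}Y(t)\le\Psi_\theta(t)$. In the discrete case the frequencies are fixed, and convexity bounds the variance of a term by
$$e^{-2tf}\big(e^{t^2f/n}-1\big)\le\frac tn\big(1-e^{-tf}\big).$$

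For $t\le n/m$, put $\sigma_t(\theta)^2=\Psi_\theta(mt)$ in the continuous case, and $\sigma_t(\theta)^2=(mt/n)\Psi_\theta(mt)$ in the discrete case. This bounds the variance of $Y(kt)$ for all $k\le m$.

Using $1-e^{-t/\tau}\le\min(1,t/\tau)$, we get $\Psi_\theta(t)\lesssim\Lambda t^\beta$ for $t\gtrsim1$. Hence, whenever $t\asymp\min(n,T)$,
$$\Lambda(T/t)^2\big(\sigma_t(\theta)+1\big)\lesssim\Lambda^{3/2}(\rho+1). \tag{11}$$

It remains to find such a $t$ from the data. Use the grid consisting of $n/m$, with weight $\ell_t=1$, and the points $2^{j-2}<n/m$ for $j\ge1$, with weights $\ell_t=\log(j+2)$. Let $t(\theta)$ be the largest grid point not exceeding $T/2$. Then $t(\theta)\asymp\min(n,T)$ and $\ell_{t(\theta)}\lesssim\ell$. Define
$$\Delta_t(\theta')=\max_{k\le m}|Y(kt)-\Psi_{\theta'}(kt)|.$$

The estimator has two stages.

1. Choose an admissible $\theta_1$ such that $\Delta_t(\theta_1)\le K_0\big(\sigma_t(\theta_1)\sqrt{\ell_t}+\ell_t\big)$ at every grid point. If there is none, output $1$.
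2. Put $\hat t=t(\theta_1)$. Choose an admissible $\theta_2$ whose $\Delta_{\hat t}$ is within $1$ of the infimum. Output its number of targets.

For large $K_0$, Bernstein's inequality and a union bound show that the true urn passes the first test with probability at least $1-\delta/2$. Assume this event, and let $t=t(\theta)$.

Since both $\theta$ and $\theta_1$ pass, comparing their curves at $mt$ gives
$$\sigma_t(\theta_1)^2\le\sigma_t(\theta)^2+K_0\big((\sigma_t(\theta)+\sigma_t(\theta_1))\sqrt{\ell_t}+2\ell_t\big).$$
So $\sigma_t(\theta_1)\lesssim\sigma_t(\theta)+\sqrt{\ell_t}$. The two curves therefore differ by $O(\ell(\sigma_t(\theta)+1))$ at $t,\dots,mt$. By (11) and the hypothesis with $c$ small, Lemma 8 applies. It shows that the target endpoint of $\theta_1$ lies in $[T/2,2T]$.

Hence $\hat t$ belongs to a deterministic set of $O(1)$ grid points, each at most $T$ and of order $\min(n,T)$. By Chebyshev's inequality, outside a further event of probability $\delta/2$, we have $\Delta_t(\theta)\lesssim\sigma_t(\theta)+1$ at all of these points.

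The curves of $\theta$ and $\theta_2$ then differ at $\hat t,\dots,m\hat t$ by at most
$$2\Delta_{\hat t}(\theta)+1\lesssim\sigma_{\hat t}(\theta)+1.$$
A second application of Lemma 8 and (11) completes the proof. □

When $s,z,p$ lie in the interior of their ranges, both urns of Theorem 5 are admissible for large $N$. So for $z_0>1$ the two theorems agree up to constants, throughout the range from a large constant to $cN/\ell$ for $\rho$.

**Corollary 10.** *Let $z_0>1$, and consider a large-urn sequence with $s,z,p$ in the interior of their ranges. Put*
$$\gamma=\begin{cases}\dfrac{2z(2s-1)}{4z-1}& s<2z,\\[2mm] s+\dfrac sz-2& s\ge2z.\end{cases}$$
*Fix a sufficiently small $\varepsilon>0$. Say that an estimator succeeds on an urn if its relative error is at most $\varepsilon$ with probability at least $2/3$. There is a constant $K$ such that, for large $N$:*

*(i) If $n\le N^\gamma$, no estimator succeeds on both urns of Theorem 5. In the continuous case with $s\ge2z$, this holds with no restriction on $n$.*

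*(ii) The estimator of Theorem 9 succeeds if $s<2z$ and $n\ge KN^\gamma$. In the discrete case, it also succeeds if $s\ge2z$ and $n\ge KN^\gamma(\log\log N)^2$.*

**Proof.** In the continuous case with $s\ge2z$, we have $\rho\gtrsim N$ for every $n$. In the other cases, $\rho\asymp N$ at $n=N^\gamma$, and $\rho$ is nonincreasing in $n$. Theorem 5 with $\delta=1/4$ gives (i).

Under the conditions of (ii), Definition 1 shows that $\ell(\rho+1)/N$ is as small as we please once $K$ and $N$ are large. Theorem 9 gives (ii). □

### 3.5. Related work

The closest precedent for the threshold $s=2z$ is due to Aït-Sahalia and Jacod [1]. They consider Lévy measures that are sums of power laws, and show that a secondary index is identifiable exactly when it is at least half the leading index. The integral of $g_C^2/g_E$ in our continuous case reflects the same phenomenon. They also observe that an atomic secondary component can escape this restriction when jumps are observed exactly.

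Our problem concerns the finite size of the secondary component, observed through Poisson counts. The rates in both sampling regimes, their attainment with all parameters unknown, the discrete-case exponents, and the bound with hand labels are not contained in [1].

The advantage of the discrete urn is related to the rigidity of perturbed lattices, studied by Holroyd and Soo [8] and by Peres and Sly [12]. That work detects a missing point using smooth sums of small variance, and hides one by shifting points along a chain. Our estimator and Case 2 of Theorem 5 are quantitative relatives of those two ideas.

Several other devices are classical. The statistic $Y(t)$ is the interpolation form of the estimator of Good and Toulmin [7]. Matching sign changes with a polynomial comes from the theory of Chebyshev systems [9]. The fair-coin argument for (5) is a form of Mineka's coupling [11].

## 4. Future work

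Our bounds leave a factor $(\log\log N)^2$ in the discrete sample size when $s\ge2z$. They also leave powers of $\log|E|$ when $z_E=1$, the value used in the experiments of [6]. We have not treated $z_E<1$ or $z_C\le z_E$.

The estimator searches over all admissible urns, and we make no claim about its running time. Whether a practical EM procedure attains the same rates is open. It would also be useful to know how the rates change with several urns of different precisions.

## 5. Conclusions

For a single Zipfian urn with $1<z_E<z_C$ and many errors, we gave a lower bound on the error in estimating the target set size at every sample size. An unsupervised estimator attains it under the conditions of Theorem 9.

When $z_C>2z_E$, learnability depends on whether frequencies lie at the integer points of the Zipf curve or at random positions on it. In the first case, polynomially many draws suffice. In the second, the size cannot be determined within any constant factor, even with as many hand labels as the smaller class has members.
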